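# How Much Must a Forward Process Learn? A Tight Bits–Steps Trade-off for Gaussian Denoising of Separated Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian denoising steps can fit multimodal data poorly when they must invert the standard noising process. One response is to learn the forward process, and we determine how much this can help. The data are a mixture of $K$ well-separated Gaussians with known centres and unknown weights. The forward process may be nonlinear, non-Markov and of any latent dimension, but it depends on the weights through at most $B$ bits. Put $\Lambda=\ln\frac{K}{B+1}$, and assume that $K/(B+1)$ exceeds a fixed power of $T\ln K$. We prove that the minimax path KL error of $T$ Gaussian steps, which is the gap in the variational bound, is $\Theta(\Lambda/T)$ with predefined covariances and $\Theta(\min\{\Lambda/T,\Lambda^2/T^2\})$ with learned covariances. If $1\ll T\ll\Lambda$ and $\Lambda\gg\ln\ln K$, both errors equal $(1+o(1))\Lambda/(2T)$. Consequently, on unit-variance smoothings of distributions on $[-1,1]^D$, and for $T\le e^{cD}$, a forward process with $e^{cD}$ learned bits improves the worst-case error of ordinary Gaussian noising by at most a constant factor.

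## 1 Introduction

A diffusion model (Ho et al., 2020) pairs a forward process, which destroys the data, with a chain of Gaussian denoising steps. Li et al. (2024) observed that this chain has an *expressive bottleneck*. For the standard forward process and a given schedule, they found Gaussian mixtures on which even the best denoiser has an arbitrarily large KL divergence from the forward path.

This failure concerns a pair of processes, and either member could be changed. Li et al. change the denoiser. Other work learns the forward process, through a noise schedule (Kingma et al., 2021), input-dependent noise (Sahoo et al., 2024), a nonlinear flow (Bartosh et al., 2024) or an encoder (Rombach et al., 2022). A forward process that has memorized the mixture removes the bottleneck entirely: it encodes the component in one normal variable, and one Gaussian step decodes it. So the question is quantitative. *How much must the forward process know about the data in order to save denoising steps?*

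**Existing lower bounds.** The lower bounds that we know for Gaussian denoising keep Gaussian noising fixed. The path error of isotropic kernels can be of order $1/T$ (Chen et al., 2023), and their one-step error is known exactly (Reeves & Pfister, 2025; Chen et al., 2026a). Covariance matching improves the rate to $1/T^2$ (Reeves & Pfister, 2025; Akhtar et al., 2026). Query lower bounds allow any sampler, but use the scores of Gaussian noising (Xun & Price, 2026; Wang & Zhang, 2026; Chen et al., 2026b). None of these results constrains a forward process chosen after seeing the data.

**Our trade-off theorem.** We optimize over all forward processes with $B$ learned bits. For separated mixtures, and for $B$ not too close to the number $K$ of modes, the answer depends on $K$ and $B$ only through $\ln(K/(B+1))$. For example, in the few-step regime, halving the optimal error takes $K^{1/2+o(1)}$ learned bits.

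**Contributions.** The results concern path KL error, under the conditions stated in Section 3.

1. We find the minimax error as a function of modes, bits and steps, for predefined and for learned covariances. In the few-step regime we also find the leading constant (Theorem 3.1).
2. We deduce that, on smoothed bounded data, ordinary Gaussian noising remains optimal up to a constant against forward processes with exponentially many bits or training samples (Corollary 3.2).
3. For $m$-component mixture kernels in moderate dimension, we locate the threshold at $\ln(B+1)+T\ln m\approx\ln K$ (Theorem 3.2).

## 2 Background: Diffusion Models with General Forward Processes

A *forward process* is any probability kernel $q(x_{1:T}\mid x_0)$, with $x_0\in\mathbb R^D$ and $x_t\in\mathbb R^{n_t}$. The *backward process* is

$$p(x_T)=\mathcal N(0,I),\qquad p(x_{t-1}\mid x_{t:T})=\mathcal N\big(\mu_t(x_{t:T}),\Sigma_t(x_{t:T})\big).$$

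The means and the nonsingular covariances are arbitrary measurable functions of all previously generated variables. This includes Markov denoisers of every capacity.

We consider two settings.

- With **predefined covariances**, a *design* consists of a forward process and the functions $\Sigma_t$. Only the means are optimized. The usual choice $\Sigma_t=\sigma_tI$ belongs here.
- With **learned covariances**, a design is just a forward process. Both $\mu_t$ and $\Sigma_t$ are optimized.

Following Li et al. (2024), the *global denoising error* of a design on data $q(x_0)$ is

$$\mathcal E=\inf_p\mathrm{KL}\big(q(x_{0:T})\,\|\,p(x_{0:T})\big).$$

This is the smallest variational upper bound on the negative log-likelihood, minus the entropy of the data. It bounds the error of the generated marginal from above. Our lower bounds concern $\mathcal E$ and not that marginal.

The letters $c,C$ and the symbols $O,\Theta$ involve absolute constants only. We write $h_2$ for binary entropy in nats.

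## 3 Theory: Learned Bits Enter Only Through Their Logarithm

### 3.1 Minimax Denoising Errors

Fix $K\ge3$ centres $\mu^1,\dots,\mu^K\in\mathbb R^D$ at pairwise distance at least $5\sqrt{\ln K}$. For a probability vector $\pi$, the data distribution is $q_\pi=\sum_j\pi_j\,\mathcal N(\mu^j,I)$.

**Definition 3.1 (Minimax Error with $B$ Learned Bits).** For integers $B\ge0$ and $T\ge1$, let

$$\mathcal E^*(B,T)=\inf_{\mathcal F}\ \sup_\pi\ \min_{W\in\mathcal F}\ \mathcal E(q_\pi,W),\qquad \Lambda=\ln\frac K{B+1},$$

where $\mathcal F$ ranges over families of at most $2^B$ designs with $T$ steps. The subscripts "pre" and "learn" indicate the covariance setting.

Only data-dependent bits are counted. The architecture and the centres are free, and so is the denoiser. A forward network with $P$ trained 32-bit weights has $B=32P$.

### 3.2 The Trade-off Theorem

**Theorem 3.1 (Bits–Steps Trade-off).** There is an absolute constant $C_0$ such that, whenever

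$$\frac K{B+1}\ge(2T\ln K)^{C_0},\tag{1}$$

we have

$$\mathcal E^*_{\rm pre}(B,T)=\Theta\Big(\frac\Lambda T\Big),\qquad \mathcal E^*_{\rm learn}(B,T)=\Theta\Big(\min\Big\{\frac\Lambda T,\frac{\Lambda^2}{T^2}\Big\}\Big).$$

If $T\to\infty$, $\Lambda/T\to\infty$ and $\Lambda/\ln\ln K\to\infty$, then both errors equal

$$(1+o(1))\,\frac{\Lambda}{2T}.$$

*Proof.* Appendices A–C prove the lower bounds. Proposition 4.1 gives the upper bounds. ∎

**The hard weights follow Zipf's law.** We draw independent weights with tail of order $1/x$, so that about $\Lambda$ logarithmic scales carry equal mass. This is a continuous version of the multiscale codebooks that Wang & Zhang (2026) and Chen et al. (2026b) use for score queries, following Xun & Price (2026). Every scale contains far more than $B$ modes, so the forward process cannot tell which mode lies at which scale.

As generation proceeds, the posterior of the true mode must cross all these scales. A short move produces a mixture that is measurably non-Gaussian. A long move produces a spike that the fitted Gaussian misses, because one light mode barely changes the fit.

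**Remark 3.1 (Training Samples).** The lower bounds hold on average under a distribution on $\pi$ that does not depend on $\mathcal F$. Hence they also hold, with $B=\lceil s\log_2K\rceil$, for the expected error of a design of any size trained on $s$ samples. Indeed, once the samples' Gaussian noise and the training seed are fixed, at most $K^s$ designs can result.

> **Takeaway.** Under (1), the worst-case number of steps needed for error $\varepsilon\le1$ scales as $\Lambda/\varepsilon$ with predefined covariances and as $\Lambda/\sqrt\varepsilon$ with learned covariances.

### 3.3 Consequences

**Corollary 3.1 (Size of the Forward Process).** Let $\varepsilon\in(0,1]$. Put $z=T\varepsilon$ for predefined covariances and $z=T\sqrt\varepsilon$ for learned covariances. If $C\ln(2T\ln K)\le z\le c\ln K$, then the least $B$ with $\mathcal E^*(B,T)\le\varepsilon$ is $Ke^{-\Theta(z)}$.

*Proof.* By Theorem 3.1, the error is at most $\varepsilon$ when $\Lambda$ is a small constant multiple of $z$. It exceeds $\varepsilon$ when $\Lambda$ is at least a large constant multiple of $z$. The range of $z$ ensures (1) in both cases. ∎

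**Corollary 3.2 (Optimality of Gaussian Noising).** Consider all data distributions $\nu*\mathcal N(0,I)$ with $\nu$ supported on $[-1,1]^D$. Let $D\ge C$ and $B,T\le e^{cD}$. The minimax error with $B$ learned bits is $\Theta(D/T)$ with predefined covariances and $\Theta(\min\{D/T,D^2/T^2\})$ with learned covariances. The same holds for designs trained on at most $e^{cD}$ samples. Both rates are attained by the standard forward process with $\beta_t=1/(T-t+1)$ and Markov denoisers.

*Proof.* See Appendix D. ∎

### 3.4 Mixture Kernels

Now let each of the $T$ denoising kernels be a mixture of $m$ Gaussians with learned weights, means and covariances. Require all variables, including $x_0$, to have dimension at most $n$. Denote the resulting minimax error by $\mathcal E^*_{m,n}$.

**Theorem 3.2 (Bits, Steps and Components).** If $\Lambda>0$, then

$$\mathcal E^*_{m,n}(B,T)\ge\frac{\big(\Lambda-T\ln m-CT\ln(2nT\ln K)\big)_+^2}{8T\Lambda}-1.$$

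Conversely, if $\varepsilon\in(0,1)$ and $T\ln m\ge\Lambda+\ln\ln(3/\varepsilon)+C$, then $\mathcal E^*_{m,n}(B,T)\le\varepsilon+C/K$.

*Proof.* See Appendix E. ∎

> **Takeaway.** Suppose $T\ln(2nT\ln K)=o(\Lambda)$ and fix $\gamma>0$. The error diverges if $T\ln m\le(1-\gamma)\Lambda$ and vanishes if $T\ln m\ge(1+\gamma)\Lambda$. Components in the denoiser count once per step, while bits in the forward process count once in total.

## 4 Method: Grouped Denoising

The upper bounds come from a simple design. It memorizes the weights of about $B$ groups of modes and uses diffusion only within a group.

Let $\hat\jmath$ be the index of the centre nearest to $x_0$. Choose an integer precision $r\ge1$ and set

$$M=\max\Big\{1,\Big\lfloor\frac B{\log_2(e(r+1))}\Big\rfloor\Big\},\qquad k=\lceil K/M\rceil.$$

Split the indices into $M$ fixed groups of size at most $k$.

**What is learned.** Let $\hat\pi_i$ be the probability that $\hat\jmath$ lies in group $i$. Store the integers $\lfloor rM\hat\pi_i\rfloor+1$, and normalize them to a probability vector $\tilde\pi$.

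**Forward process** (for $T\ge3$).

1. Partition $\mathbb R$ into intervals of standard normal measure $\tilde\pi_1,\dots,\tilde\pi_M$. The first coordinate of $x_T$ is standard normal, conditioned on the interval of the group of $\hat\jmath$. A second, independent normal coordinate determines a uniform offset $\omega\in(0,1)$.
2. Let $e_i\in\mathbb R^k$ be the basis vector for the position of $\hat\jmath$ in its group. Put $Y_s=se_i+\Xi_s$ for $0\le s\le S$, where $\Xi$ is Brownian motion. Condition on $i$ being the largest coordinate of $Y_S$.
3. Let $x_{T-1},\dots,x_1$ be the values of $Y$ at $T-1$ increasing times ending at $S$. Use either the uniform grid, or the shifted grid $\omega h,(\omega+1)h,\dots,(\omega+T-3)h,S$ with $h=S/(T-2)$.

**Backward process.** The denoisers read the group and the offset from $x_T$ and approximate the increments of $Y$. The last step reads $\hat\jmath$ from $(x_T,x_1)$ and outputs $\mathcal N(\mu^{\hat\jmath},I)$.

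**Proposition 4.1 (Error of Grouped Denoising).** Under (1), the choices $r=T^2$ and $\sqrt S=\sqrt{2\ln k}+2\sqrt{2\ln(4T^3)}$ attain the upper bounds of Theorem 3.1. The shifted grid is needed only for the constant $1/2$.

*Proof.* See Appendix D, which also treats $T\le2$. ∎

## 5 Future Work

Condition (1) leaves open the case in which $B$ is within a factor $\mathrm{poly}(T,\ln K)$ of $K$. Our bounds are also worst-case, and a small encoder can help much more when the weights have a short description. A characterization for individual distributions would show which structure an encoder should capture. Finally, we do not know whether Theorem 3.2 can be made independent of the latent dimension, as Theorem 3.1 is.

## Appendix A: Setup for the Lower Bounds

Write $(y_1,\dots,y_N)=(x_T,\dots,x_0)$, with $N=T+1$. We treat $p(x_T)$ as one more Gaussian kernel to be optimized, which can only reduce the error.

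For a finite measure $V$, let $v$ be its density, $|V|$ its mass and $\bar V=V/|V|$. Put $\mathrm{KL}(V\|G)=|V|\,\mathrm{KL}(\bar V\|G)$. If $V=U+U'$, then using $v\ge u$ and $v\ge u'$ inside the logarithm gives

$$\mathrm{KL}(V\|G)\ge\mathrm{KL}(U\|G)-|V|\,h_2(|U'|/|V|).\tag{2}$$

**The random weights.** Set

$$\rho=2T\ln K,\qquad H=\Lambda-C_1\ln\rho,\qquad A=e^H,\qquad\delta=3\rho^{-C_1/2}.$$

We choose $C_1$ large, and then $C_0$ large. Thus $H\ge\Lambda/2$, $H$ exceeds any required constant, and $NH\le\rho$.

Let $\mathsf m$ have density $1/(Hx^2)$ on $[1,A]$, with its remaining mass at $0$. It has mean $1$, second moment at most $A$, and mass at most $1/H$ outside $0$. In the variable $\beta=\ln x$,

$$x\,\mathsf m(dx)=d\beta/H\quad\text{on }[0,H].\tag{3}$$

Fix $\eta\in(0,1]$. For $a\in[0,A]^K$, let $\pi_a$ have entries proportional to $\eta+a_j$.

**The posterior process.** Fix a design. If its error is infinite for uniform weights, then by (2) it is infinite for every $\pi_a$, and we discard it. All remaining path laws have densities.

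Throughout, $J$ is a **uniform** index, $x_0\sim\mathcal N(\mu^J,I)$, and $y$ is drawn from the forward process. Define

$$w_t(j)=\Pr(J=j\mid y_{\le t}),\qquad Z_t=-\ln w_t(J),\qquad\tilde Z_t=\min\{Z_t,H\}.$$

The nearest centre is wrong with probability at most $Ke^{-25\ln K/8}\le K^{-2}$. Fano's inequality and $H\le\ln K$ therefore give

$$\mathbb EZ_N\le1,\qquad\tilde Z_0=H.\tag{4}$$

Let $P_{t,j}$ be the law of $y_t$ given $y_{<t}$ and $J=j$. Put $P_t=\sum_jw_{t-1}(j)P_{t,j}$, and

$$L_t(a)=\eta+\sum_ja_jw_t(j),\qquad V_t(a)=\eta P_t+\sum_ja_jw_{t-1}(j)P_{t,j}.$$

Then $L_t(a)$ is a martingale, $|V_t(a)|=L_{t-1}(a)$, and $dV_t(a)/dP_t=L_t(a)$. Under weights $\pi_a$, the true denoising kernel is $\bar V_t(a)$. The chain rule gives

$$F(a):=L_0(a)\,\mathcal E(q_{\pi_a})=\inf_{(G_t)}\sum_{t=1}^N\mathbb E_y\,\mathrm{KL}(V_t(a)\|G_t),\tag{5}$$

where the $G_t$ range over the permitted kernels.

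Draw $b^*\sim\mathsf m^{\otimes K}$, and let $W$ be the best design in $\mathcal F$ for $\pi_{b^*}$. From now on $F$ refers to $W$. Since $\mathbb EL_0(b^*)=1+\eta$, the quantity $\mathbb EF(b^*)/(1+\eta)$ is an average of optimal errors. Hence

$$\sup_\pi\min_{W\in\mathcal F}\mathcal E(q_\pi,W)\ge\frac{\mathbb EF(b^*)}{1+\eta}.\tag{6}$$

The next lemma separates the weights from the learned design. It uses the sequential coupling of Marton (1986).

**Lemma A.1 (Decoupling).** There is a vector $b\sim\mathsf m^{\otimes K}$, independent of $W$, such that

$$\frac1K\sum_j\mathbb E\big[(b_j+b_j^*)\mathbf 1\{b_j\ne b_j^*\}\big]\le\delta.$$

*Proof.* Let $\mathsf m_j$ be the law of $b_j^*$ given $(W,b^*_{<j})$, and let $d_j=\mathrm{KL}(\mathsf m_j\|\mathsf m)$. Then $\sum_j\mathbb Ed_j=I(W;b^*)\le B$.

Given $W$, draw the pairs $(b_j,b_j^*)$ successively from maximal couplings of $\mathsf m$ and $\mathsf m_j$. The conditional law of $b$ is $\mathsf m^{\otimes K}$ for every $W$. The $j$-th summand in the lemma equals $\mathbb E\int x\,|\mathsf m_j-\mathsf m|(dx)$.

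For densities, $|f-g|\le2\sqrt g\,|\sqrt f-\sqrt g|+(\sqrt f-\sqrt g)^2$ and $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g)$. By Cauchy–Schwarz, the integral is at most $2\sqrt{Ad_j}+Ad_j$. Summing gives at most $2\sqrt{AKB}+AB\le K\delta$. ∎

Given $W$, we draw $(J,y)$ independently of $(b,b^*)$.

## Appendix B: Proof of the Lower Bound for Many Steps

Take $\eta=1$. Let $\theta=2$ for predefined covariances and $\theta=3$ for learned covariances. We prove

$$\mathbb EF(b^*)\ge c\min\{1,H/N\}^{\theta-1}.\tag{7}$$

Write $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\triangle(U,V)=\int(u-v)^2/(u+v)$. For probability measures, $\mathsf h^2\le\triangle\le2\mathsf h^2\le2\mathrm{KL}$. At a given history, let

$$\mathsf e(V)=\inf_G\triangle(V,|V|G),$$

where $G$ ranges over the Gaussians permitted there. Note that $\mathsf e(V)=|V|\,\mathsf e(\bar V)$.

### B.1 Two Dimension-Free Facts About Gaussians

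**Lemma B.1 (Segments Are Not Gaussian).** For all probability densities $P,Q$,

$$\int_{1/2}^{3/4}\mathsf e\big((1-\lambda)P+\lambda Q\big)\,d\lambda\ge c\,\mathsf h(P,Q)^{2\theta}.$$

*Proof.* Assume $P\ne Q$. Fix a small absolute constant $s\le1/24$. The constants below do not depend on $s$ until the final line.

For $\lambda_0\in[1/2,5/8]$ and $i=0,1,2,3$, let $R_i$ be the mixture with $\lambda=\lambda_0+is$. Then $r_i=(1+iz)r_0$, where $z=s(q-p)/r_0$ and $|z|\le3s$. Put $\zeta^2=\mathbb E_{R_0}z^2$, so that $s\,\mathsf h(P,Q)\le\zeta\le3s$.

Suppose that permitted Gaussians $G_i$ satisfy $\mathsf h(R_i,G_i)\le\gamma:=s\zeta^\theta$ for all $i$. We derive a contradiction.

All norms are taken under $G_0$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $\|f\|_6\le C\|f\|_2$ for polynomials of degree at most $6$, in any dimension. By the Paley–Zygmund inequality, such polynomials satisfy $G_0(|f|\ge\|f\|_2/2)\ge p_*$ for an absolute $p_*>0$.

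We have $R_0\le2R_i$ and $\mathrm{TV}(R_0,G_0)\le\gamma$. Chebyshev's inequality therefore gives an event of $G_0$-probability greater than $1-p_*$ on which $|z|\le C\zeta$ and $|\sqrt{g_i/r_i}-1|\le C\gamma$ for all $i$. On this event, the quadratic polynomials $f_i=\ln(g_i/g_0)$ satisfy

$$f_i=\ln(1+iz)+O(\gamma).\tag{8}$$

A polynomial of degree at most $6$ that is bounded by $x$ on this event has $L^2$ norm at most $2x$. In particular, $\|f_1\|_2\le C\zeta$.

Choose coordinates in which $G_0$ is standard, and write $f_1=\text{const}+\xi^\top y-\frac12y^\top\Psi y$. Its variance is $|\xi|^2+\frac12\|\Psi\|_F^2$, so $\|\Psi\|_F\le1/2$ for small $s$. Hence

$$\mathrm{KL}(G_0\|G_1)=\tfrac12\big[\operatorname{tr}\Psi-\ln\det(I+\Psi)+\xi^\top(I+\Psi)^{-1}\xi\big]\le\operatorname{Var}f_1.$$

Also $\mathsf h(G_0,G_1)\ge\zeta/3-2\gamma\ge\zeta/4$. Thus $\operatorname{Var}f_1\ge\zeta^2/16$.

*Case $\theta=2$.* The $f_i$ are affine. By (8), $\|f_2-2f_1+f_1^2\|_2\le Cs\zeta^2$. But the degree-two Hermite component of this polynomial has norm $\sqrt2\operatorname{Var}f_1$. This is impossible for small $s$.

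*Case $\theta=3$.* By (8), $\|f_3-3f_2+3f_1-2f_1^3\|_2\le Cs\zeta^3$. So every Hermite component of $f_1^3$ of degree at least three has norm $O(s\zeta^3)$.

Decompose $f_1=\phi_0+\phi_1+\phi_2$ by Hermite degree. After a rotation, $\phi_2=\sum_i\lambda_i\mathrm{He}_2(y_i)$. The degree-six component of $f_1^3$ has squared norm

$$\sum_{|\alpha|=3}(3!/\alpha!)^2\,(2\alpha)!\,\lambda^{2\alpha}\ge\Big(\sum_i\lambda_i^2\Big)^3.$$

Therefore $\|\phi_2\|_2\le Cs^{1/3}\zeta$, and so $\|\phi_1\|_2\ge\zeta/5$. By Hölder's inequality and hypercontractivity, $\|f_1^3-(\phi_0+\phi_1)^3\|_2\le Cs^{1/3}\zeta^3$. The degree-three component of $(\phi_0+\phi_1)^3$ has norm $\sqrt6\|\phi_1\|_2^3$. This is again impossible for small $s$.

We conclude that $\sum_i\mathsf e(R_i)\ge\gamma^2\ge c\,\mathsf h(P,Q)^{2\theta}$. Integrate over $\lambda_0$. ∎

**Lemma B.2 (Large Likelihood Ratios Are Rare).** There are absolute constants $\lambda_*\ge1$ and $C$ such that, for probability densities with $\int\sqrt{pp'}\ge1/5$,

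$$P(p\ge\lambda_*p')\le\tfrac1{256}\mathsf h^2(P,P')+C\big(\mathsf e(P)+\mathsf e(P')\big).$$

*Proof.* It suffices to consider Gaussians $G,G'$ with $\mathsf h(P,G),\mathsf h(P',G')\le1/50$. If none exist, the last term already exceeds $1$. For such Gaussians, $\int\sqrt{gg'}\ge1/10$.

Choose coordinates with $G=\mathcal N(0,I)$ and $G'=\mathcal N(\xi,\operatorname{diag}(s_i))$. Then

$$-\ln\int\sqrt{gg'}=\sum_i\Big[\frac12\ln\frac{1+s_i}{2\sqrt{s_i}}+\frac{\xi_i^2}{4(1+s_i)}\Big]\le\ln10.$$

So every $s_i$ lies in $[1/C,C]$. On that range, this sum and $\mathrm{KL}(G\|G')$ are both comparable to $\sum_i((s_i-1)^2+\xi_i^2)$. Hence $\mathrm{KL}(G\|G')\le C\mathsf h^2(G,G')$. Markov's inequality for the nonnegative function $\ln(g/g')-1+g'/g$ gives, for $\lambda>e$,

$$G(g\ge\lambda g')\le\frac{C\,\mathsf h^2(G,G')}{\ln\lambda-1}.$$

At a point where $p\ge16\lambda p'$, one of the following holds:

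- $g\le p/4$, and then $p\le4(\sqrt p-\sqrt g)^2$;
- $g'\ge p/(4\lambda)$, and then $p\le16\lambda(\sqrt{g'}-\sqrt{p'})^2$;
- $p\le4g$ and $g\ge\lambda g'$.

Thus

$$P(p\ge16\lambda p')\le4\mathsf h^2(P,G)+16\lambda\,\mathsf h^2(P',G')+4G(g\ge\lambda g').$$

Apply the triangle inequality to $\mathsf h(G,G')$, take $\lambda$ large, and optimize over $G,G'$. ∎

### B.2 Proof of (7)

Let $\Phi(a)=\sum_t\mathbb E_y\,\mathsf e(V_t(a))$, so that $\Phi\le2F$. The partial derivatives of $(u-v)^2/(u+v)$ lie in $[-3,1]$, so $\mathsf e$ is $6$-Lipschitz in $L^1$. By Lemma A.1,

$$2\,\mathbb EF(b^*)\ge\mathbb E\Phi(b)-6N\delta.$$

For large $C_1$, the last term is smaller than any prescribed constant times $N^{-2}$. Since $b$ is independent of $W$, it suffices to prove (7) for $\mathbb E\Phi(b)$ and a fixed design.

Write $L_t,V_t$ for $L_t(b),V_t(b)$. A superscript $j$ means that $b_j$ is set to zero. Put

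$$r_t(j)=w_t(j)/L_t^j\le1,\qquad h_t=\mathbf 1\{r_{t-1}(J)\ge3/A\}\ \mathsf h(P_{t,J},\bar V_t^J).$$

**Step 1: short moves are costly.** Fix $y_{<t}$. The events $\{1<b_jr_{t-1}(j)<3\}$ are disjoint, because on the $j$-th event the term with $b_j$ carries more than half of the mass of $V_t$.

Suppose $r_{t-1}(j)\ge3/A$, and condition on the other coordinates of $b$. Then $x=b_jr_{t-1}(j)$ has density $r_{t-1}(j)/(Hx^2)$ on $(1,3)$. Moreover,

$$\bar V_t=(1-\lambda)\bar V_t^j+\lambda P_{t,j},\qquad\lambda=x/(1+x).$$

Use $dx/x^2\ge d\lambda$, $|V_t|\ge L_{t-1}^j$ and Lemma B.1. The $j$-th event contributes at least $c\,w_{t-1}(j)\,\mathsf h(P_{t,j},\bar V_t^j)^{2\theta}/H$ to the conditional mean of $\mathsf e(V_t)$. Hence

$$\mathbb E\Phi(b)\ge\frac cH\sum_t\mathbb Eh_t^{2\theta}.\tag{9}$$

**Step 2: long moves are rare.** Let $\ell=\ln(20\lambda_*)$. Let $\Omega_t$ be the event that some $j$ has $b_jr_{t-1}(j)\le1$ and $b_jr_t(j)\ge e^\ell$. We claim that

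$$\sum_t\mathbb E[L_t\mathbf 1_{\Omega_t}]\le\tfrac14+C\,\mathbb E\Phi(b).\tag{10}$$

Let $b''$ be an independent copy of $b$. Form $b'$ by replacing each $b_i$ with $b_i''$, independently with probability $1/2$. Primes refer to $b'$.

Condition on $(b,y_{\le t})\in\Omega_t$, with witness $j$. The following three events are independent, and each has probability at least $1/2$:

- coordinate $j$ is replaced;
- the retained coordinates $i\ne j$ carry at least half of $\sum_{i\ne j}b_iw_{t-1}(i)$;
- $\sum_ib_i''\,(w_{t-1}(i)+w_t(i))\le4$.

Suppose all three occur. Let $U$ consist of $P_t$ and the retained terms of $V_t$. Then $U\le V_t$ and $U\le V_t'$. Also $|U|\ge\max\{1,L_{t-1}/4\}$ and $L'_{t-1}\le|U|+4\le5|U|$. Thus the event

$$O_t=\Big\{\textstyle\int\sqrt{\bar v_t\bar v_t'}\ge1/5,\ \ L'_{t-1}\ge L_{t-1}/4\Big\}$$

holds. This event does not depend on $y_t$. Furthermore, $L_t'\le L_t^j+4\le5e^{-\ell}L_t$, so $\bar v_t(y_t)\ge\lambda_*\bar v_t'(y_t)$. Lemma B.2 now gives

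$$\begin{aligned}\mathbb E[L_t\mathbf 1_{\Omega_t}]&\le8\,\mathbb E\big[\mathbf 1_{O_t}L_{t-1}\,\bar V_t(\bar v_t\ge\lambda_*\bar v_t')\big]\\&\le\tfrac1{16}\,\mathbb E\Big[\sqrt{L_{t-1}L'_{t-1}}\ \mathsf h^2(\bar V_t,\bar V_t')\Big]+C\,\mathbb E\,\mathsf e(V_t).\end{aligned}$$

The first expectation on the last line equals $2\,\mathbb E\big[\sqrt{L_{t-1}L'_{t-1}}-\sqrt{L_tL_t'}\big]$. Its sum over $t$ is at most $2\,\mathbb E\sqrt{L_0L_0'}\le4$. This proves (10).

**Step 3: the posterior must cross all scales.** Put $X_t=\ln r_t(J)$ and $x_*=\ell+\ln(3/A)$. Let $\psi$ vanish below $x_*$ and have derivative $\min\{x-x_*,1\}$ above it. Then $\psi(X_0)=0$. By (4) and $\mathbb E\ln L_N^J\le\ln2$,

$$\mathbb E\psi(X_N)\ge\mathbb EX_N-x_*-1\ge H/2.$$

For all real $x$ and $d$,

$$\psi(x+\min\{d,\ell\})-\psi(x)\le2\psi'(x)(1-e^{-d/2})+C(1-e^{-d/2})^2.\tag{11}$$

For $|d|\le1$ this follows from Taylor's theorem. For $d>1$ the left side is at most $\ell$. For $d<-1$ the left side is nonpositive and the right side is nonnegative. Note also that the left side vanishes if $x\le\ln(3/A)$.

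Apply (11) with $x=X_{t-1}$ and $d=X_t-X_{t-1}=\ln(p_{t,J}/\bar v_t^J)(y_t)$. Under $y_t\sim P_{t,J}$, the left side has mean at most $Ch_t^2$.

The rest of the increment $\psi(X_t)-\psi(X_{t-1})$ is at most the length of $\{x\ge x_*:X_{t-1}+\ell\le x\le X_t\}$. Substitute $\beta=\ell-x\in[0,H]$ and use (3). This length is at most

$$H\,\mathbb E_{b_J}\big[b_J\mathbf 1\{b_Jr_{t-1}(J)\le1,\ b_Jr_t(J)\ge e^\ell\}\big].$$

Averaging over $J$ given $y_{\le t}$ shows that its mean is at most $H\,\mathbb E[L_t\mathbf 1_{\Omega_t}]$. Summing and using (10),

$$\frac H2\le C\sum_t\mathbb Eh_t^2+H\Big(\frac14+C\,\mathbb E\Phi(b)\Big).$$

So either $\mathbb E\Phi(b)\ge c$, or $\sum_t\mathbb Eh_t^2\ge cH$. In the second case, (9) and Jensen's inequality give $\mathbb E\Phi(b)\ge c(H/N)^{\theta-1}$. This proves (7). ∎

## Appendix C: Proof of the Lower Bound for Few Steps

Let $u=H/N\ge2$ and $\eta=1/u$. We prove

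$$\mathbb EF(b^*)\ge u/2-C\ln u.\tag{12}$$

It suffices to treat learned covariances, since they give the smaller error.

Together with (6) and (7), this proves the lower bounds of Theorem 3.1. Use (12) when $H/N$ exceeds a large constant, and (7) otherwise. In the asymptotic regime of the theorem, $H=(1-o(1))\Lambda$ and $N=(1+o(1))T$.

### C.1 Two Inequalities Valid for All Kernels

Since $\ln x-1+1/x\ge(\ln x-1)_+$, we have $\mathrm{KL}(V\|G)\ge\int v\,\big(\ln\frac{v}{e|V|g}\big)_+$. Also $v_t(a)\ge a_jw_t(j)p_t$ for every $j$. Hence, for any kernel $G_t$,

$$\mathbb E_y\mathrm{KL}(V_t(a)\|G_t)\ge\mathbb E_{J,y}\Big[a_J\big(\ln a_J-\tilde Z_t-(\ell_t)_+\big)_+\Big],\qquad\ell_t=\ln\frac{eL_{t-1}(a)g_t(y_t)}{p_t(y_t)}.\tag{13}$$

We may write $\tilde Z_t$ in place of $Z_t$ because $\ln a_J\le H$.

Next, let $z\le H$, $x\ge0$ and $u>0$. Formula (3) gives

$$\mathbb E_{b_J}\big[b_J\mathbf 1\{z-u\le\ln b_J\le z\}(\ln b_J-x)\big]\ge\frac uH\Big(z-x-\frac u2\Big).\tag{14}$$

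Indeed, extending the integral to $\beta<0$ adds only negative terms.

### C.2 Stability of the Gaussian Fit

Fix $t$ and $y_{<t}$. The optimal kernel $G_t(a)$ matches the mean and covariance of $\bar V_t(a)$. Write $\ell_t(a)$ for the corresponding quantity in (13).

Choose affine coordinates in which $G_t^0:=G_t(0)$ is standard. Let $\mathsf z=(1,y_t)$, and let $\mathsf M(a)$ be the second moment matrix of $\mathsf z$ under $\bar V_t(a)$. Thus $\mathsf M(0)=I$. Define

$$\kappa_t(j)=\mathrm{KL}(P_{t,j}\|G_t^0),\qquad S_t(a)=\frac{1+L_{t-1}(a)+\|\mathsf M(a)-I\|_F}{\eta},$$

$$d_t(a,a')=\sum_j|a_j-a_j'|\,w_{t-1}(j)\,(1+\kappa_t(j)).$$

For symmetric $\Psi$ with $\|\Psi\|_F\le1$, the centred quadratic $\langle\Psi,\mathsf z\mathsf z^\top-I\rangle$ satisfies $\mathbb E_{G_t^0}e^{c|\cdot|}\le2$, as diagonalization shows. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|G)+\ln\mathbb E_Ge^f$ therefore gives, for every probability measure $P$ and symmetric $\Psi$,

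$$\mathbb E_P|\langle\Psi,\mathsf z\mathsf z^\top-I\rangle|\le C\|\Psi\|_F\big(1+\mathrm{KL}(P\|G_t^0)\big).\tag{15}$$

By duality, $\|\mathbb E_P\mathsf z\mathsf z^\top-I\|_F\le C(1+\mathrm{KL}(P\|G_t^0))$.

**Lemma C.1 (Stability).** If $d_t(a,a')\le2$, then for every $j$,

$$\mathbb E_{P_{t,j}}|\ell_t(a)-\ell_t(a')|\le C\,S_t(a)^4\,(1+\kappa_t(j))\,d_t(a,a').$$

*Proof.* Abbreviate $S=S_t(a)$ and $d=d_t(a,a')$. Let $L,L'$ be the two masses and $\mathsf M,\mathsf M'$ the two matrices. Then $|L-L'|\le d$, so $|\ln L-\ln L'|\le d/\eta\le Sd$.

By (15), $\|L'(\mathsf M'-I)-L(\mathsf M-I)\|_F\le Cd$. Hence $\|\mathsf M'-\mathsf M\|_F\le CSd$. Both measures dominate $\eta P_t$, so $\mathsf M,\mathsf M'\succeq I/(2S)$.

Up to an additive constant, the Gaussian log-density with moment matrix $\mathsf M$ is

$$-\varphi(\mathsf M)-\tfrac12\langle\mathsf M^{-1},\mathsf z\mathsf z^\top-I\rangle,\qquad\varphi(\mathsf M)=\tfrac12(\ln\det\mathsf M+\operatorname{tr}\mathsf M^{-1}).$$

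The gradient $\nabla\varphi(\mathsf M)=\frac12\mathsf M^{-1}(\mathsf M-I)\mathsf M^{-1}$ has Frobenius norm at most $CS^3$ on the segment from $\mathsf M$ to $\mathsf M'$. So $\varphi$ changes by at most $CS^4d$. Finally, $\|\mathsf M^{-1}-\mathsf M'^{-1}\|_F\le CS^3d$, and (15) bounds the remaining term. ∎

### C.3 Proof of (12)

We use a replace-one argument, as in the theory of algorithmic stability (Bousquet & Elisseeff, 2002). We may assume $\mathbb EF(b^*)\le u$.

**Step 1: remove exceptional indices.** Let $\varepsilon_0$ be the expected error of $W$ on uniform weights. By (2), $\eta\varepsilon_0\le u+2\ln2$, so $\varepsilon_0\le2u^2$. By the chain rule,

$$\mathbb E\sum_t\kappa_t(J)\le\ln K+\varepsilon_0\le3\ln^2K.\tag{16}$$

Call $j$ *good* for $W$ if $\mathbb E[\sum_t\kappa_t(J)\mid W,J=j]\le\Gamma:=3\ln^3K$. Then $J$ is good with probability at least $1-1/H$.

Let $\hat b$ and $\hat b^*$ be $b$ and $b^*$ with all other coordinates set to zero. By (2),

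$$\mathbb EF(\hat b^*)\le\mathbb EF(b^*)+2.\tag{17}$$

Lemma A.1 and the definition of a good index give

$$\mathbb E\,d_t(\hat b,\hat b^*)\le(1+\Gamma)\delta.\tag{18}$$

Form $a$ from $\hat b$ by redrawing coordinate $J$ independently, keeping it zero if $J$ is not good. Given $W$, the three objects $a$, $b_J$ and $(J,y)$ are independent. The event $\Omega=\{J\text{ is good},\ a_J=0\}$ has probability at least $1-2/H$.

**Step 2: choose a window of light weights.** Put

$$k_t=\mathbb E\Big[\tilde Z_{t-1}-\tilde Z_t+\big(\ln(p_t/g_t^0)(y_t)\big)_+\ \Big|\ W,J,y_{<t}\Big].$$

The conditional mean of $Z_{t-1}-Z_t$ is $\mathrm{KL}(P_{t,J}\|P_t)\ge0$. By concavity of $\min\{\cdot,H\}$, it follows that $k_t\ge0$. It also follows that $\kappa_t(J)\le(Z_{t-1}-H)_++k_t$.

Define

$$\tau_t=1+2\ln(1+k_t)+4\ln S_t(a),\qquad I_t=[\tilde Z_{t-1}-\tau_t-u,\ \tilde Z_{t-1}-\tau_t].$$

Since $2\ln(1+x)\le1+x$ for $x\ge0$,

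$$\ln b_J\in I_t\quad\Longrightarrow\quad b_J\,w_{t-1}(J)\,(1+\kappa_t(J))^2\,S_t(a)^4\le1.\tag{19}$$

We next bound the average of $\tau_t$. The inequality $\mathbb E_P(\ln(p/g))_+\le\mathrm{KL}(P\|G)+1$ gives $\sum_t\mathbb Ek_t\le H+\varepsilon_0+N$. The martingale property of $L_t(a)$ and the bound $\mathbb E[L_t(a)\mid W,y]\le2$ give

$$\begin{aligned}\sum_t\mathbb E\,\mathrm{KL}(V_t(a)\|G_t^0)&=\mathbb E\Big[L_N(a)\ln\frac{L_N(a)}{L_0(a)}\Big]+\sum_t\mathbb E\Big[L_t(a)\ln\frac{p_t}{g_t^0}\Big]\\&\le2\ln(1+A/\eta)+2(\varepsilon_0+N).\end{aligned}$$

By (15) and $L_{t-1}(a)\ge\eta$, we get $\sum_t\mathbb ES_t(a)\le CNu^4$. Also $\mathbb Ee^{\ell_t(a)}\le2e$, because $y_t\sim P_t$ given $(W,a,y_{<t})$. Jensen's inequality now yields

$$\frac1N\sum_t\mathbb E\big[\tau_t+\ell_t(a)_+\big]\le C\ln u.\tag{20}$$

**Step 3: compare the two fits.** Let $E_t$ be the event that $b_J=b_J^*$ and

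$$d_t(\hat b,\hat b^*)\,S_t(a)^4\,(1+\kappa_t(J))\le1.$$

The event $\Omega\cap E_t\cap\{\ln b_J\in I_t\}$ does not depend on $y_t$. On it, (19) gives

$$d_t(a,\hat b^*)\le\frac2{S_t(a)^4(1+\kappa_t(J))}.$$

By Lemma C.1, $|\ell_t(\hat b^*)-\ell_t(a)|$ then has mean at most $C$ over $y_t$. Hence (13) implies

$$\mathbb EF(\hat b^*)\ge\sum_t\mathbb E\Big[\mathbf 1_{\Omega\cap E_t}\,b_J\mathbf 1\{\ln b_J\in I_t\}\big(\ln b_J-\tilde Z_t-\ell_t(a)_+-C\big)\Big].\tag{21}$$

We claim that

$$\mathbb E\big[b_J\mathbf 1\{\ln b_J\in I_t\}\mathbf 1_{E_t^c}\big]\le3/\rho.\tag{22}$$

Let $R$ be a large fixed power of $\rho$. If $E_t$ fails, then one of three events occurs.

- *The weights differ:* $b_J\ne b_J^*$. This contributes at most $\delta$, by Lemma A.1.
- *The fit is sensitive:* $S_t(a)^4(1+\kappa_t(J))>R$. This event is independent of $b_J$. By (16) and Step 2, both $\mathbb ES_t(a)$ and $\mathbb E\kappa_t(J)$ are at most $\rho^C$, with $C$ independent of $C_1$. By Markov's inequality, the contribution is at most $1/\rho$ for a suitable $R$.
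- *The vectors are far apart:* $d_t(\hat b,\hat b^*)>1/R$. This event does not depend on $J$, and by (18) it has probability at most $R(1+\Gamma)\delta$. By (19), averaging over $J$ bounds the weight in (22) by
$$U_t=\sum_jb_jw_{t-1}(j)\mathbf 1\{b_jw_{t-1}(j)\le1\}.$$
Independence of the $b_j$ gives $\mathbb EU_t^2\le2$. So the contribution is at most $\sqrt{2R(1+\Gamma)\delta}$.

Taking $C_1$ large proves (22).

**Step 4: telescope.** The last factor in (21) is at most $H$, and $NH\le\rho$. By (22), removing the events $E_t$ costs at most $3$ in total. Now integrate over $b_J$ using (14), and recall that $u/H=1/N$:

$$\mathbb EF(\hat b^*)\ge\frac1N\,\mathbb E\Big[\mathbf 1_\Omega\sum_t\Big(\tilde Z_{t-1}-\tilde Z_t-\frac u2-\tau_t-\ell_t(a)_+-C\Big)\Big]-3.$$

By (4), $\mathbb E[\mathbf 1_\Omega(\tilde Z_0-\tilde Z_N)]\ge H-3$. By (20), the right side is therefore at least $u-u/2-C\ln u$. With (17), this proves (12). ∎

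## Appendix D: Proofs of Proposition 4.1 and Corollary 3.2

**Lemma D.1 (Gaussian Observations).** Let $|X|\le R$ and $Y_s=sX+\Xi_s$ on $[0,S]$. Consider the path KL error of Gaussian kernels for $Y$ on a grid of spacing $h$.

1. With covariance equal to the step length times $I$, the error is at most $hR^2/2$. On a uniformly shifted grid, its mean is at most $hR^2/4$.
2. With learned covariances, a uniform grid and $hR^2\le1/8$, the error is at most $C(hR^2)^2$.

*Proof.* Let $\mathrm{mmse}(s)=\mathbb E|X-\mathbb E[X\mid Y_s]|^2$. This function is nonincreasing and at most $R^2$. Let $s_-$ be the last grid point before $s$, counting $0$ as a grid point.

By Lemma 2 of Reeves & Pfister (2025) and the I-MMSE identity, the error in part 1 equals

$$\tfrac12\int_0^S\big(\mathrm{mmse}(s_-)-\mathrm{mmse}(s)\big)\,ds.$$

For $x\ge0$, we have $\int_0^S[\mathrm{mmse}((s-x)_+)-\mathrm{mmse}(s)]\,ds\le xR^2$. Taking $x=h$ gives the first bound. On the shifted grid, $s_-$ has the law of $(s-x)_+$ with $x$ uniform on $[0,h]$. This gives the second bound.

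For part 2 we compare moments through a Hermite expansion, as in Wu & Yang (2020). Given the past, the centred and normalized increment is $U+\mathcal N(0,I)$. Here $|U|^2\le\alpha:=4hR^2\le1/2$, and $U$ has covariance $\Psi=h\operatorname{Cov}(X\mid Y_s)$.

Let $V\sim\mathcal N(0,\Psi)$, and let primes denote independent copies. Let $f$ and $g$ be the densities of $U+\mathcal N(0,I)$ and $V+\mathcal N(0,I)$ relative to $\mathcal N(0,I)$. The first two moments agree, so

$$\|f-g\|_2^2=\sum_{i\ge3}\frac{\|\mathbb EU^{\otimes i}-\mathbb EV^{\otimes i}\|^2}{i!}\le2\sum_{i\ge3}\frac{\mathbb E\langle U,U'\rangle^i+\mathbb E\langle V,V'\rangle^i}{i!}.$$

We have $\mathbb E\langle U,U'\rangle^i\le\alpha^{i-2}\|\Psi\|_F^2$. The terms in $V$ sum to $\det(I-\Psi^2)^{-1/2}-1-\frac12\|\Psi\|_F^2\le C\|\Psi\|_F^4$. Also $\|\Psi\|_F\le\operatorname{tr}\Psi\le\alpha$, and $g\ge\det(I+\Psi)^{-1/2}\ge e^{-1/4}$. Since $\mathrm{KL}\le\chi^2$, the error of the step is at most $C\alpha\|\Psi\|_F^2$.

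The best linear update from the new increment shows that

$$\mathrm{mmse}(s)-\mathrm{mmse}(s+h)\ge h^{-1}\mathbb E\operatorname{tr}\big(\Psi^2(I+\Psi)^{-1}\big)\ge\mathbb E\|\Psi\|_F^2/(2h).$$

So the sum of $\mathbb E\|\Psi\|_F^2$ over the steps is at most $2hR^2$. This proves part 2. ∎

**Proof of Proposition 4.1.**

*Storage.* The $M$ stored integers are positive and sum to at most $M(r+1)$. There are at most $\binom{M(r+1)}M\le(e(r+1))^M$ possibilities, and only one if $M=1$. So $B$ bits suffice. The definition of $M$ gives

$$k\le4e^\Lambda\log_2(e(r+1)).\tag{23}$$

*The prior.* Since $\tilde\pi_i\ge\hat\pi_i\,r/(r+1)$, the variable $x_T$ contributes $\mathrm{KL}(\hat\pi\|\tilde\pi)\le1/r$.

*The last step.* Let $J\sim\pi$ be the true component. The latents determine $\hat\jmath$ and depend on $x_0$ only through it. Since $|x_0-\mu^{\hat\jmath}|\le|x_0-\mu^J|$, the last step contributes at most

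$$\mathrm{Ent}(x_0\mid J)-\mathrm{Ent}(x_0\mid\hat\jmath)=\mathrm{Ent}(\hat\jmath)-I(J;x_0)\le\mathrm{Ent}(\hat\jmath\mid J)\le C/K.\tag{24}$$

Here $\mathrm{Ent}$ denotes differential or discrete entropy. The last bound is Fano's inequality with error probability at most $K^{-2}$. Under (1), it is $O(T^{-2})$.

*The conditioning.* Put $z=\sqrt{2\ln(4T^3)}$. By symmetry, the probability $p$ that $Y_S$ has the wrong largest coordinate does not depend on the index. A union bound gives

$$p\le e^{-z^2/2}+ke^{-(\sqrt S-z)^2/2}\le1/(2T^3).$$

Use the denoisers of the unconditioned process, and let $\varepsilon'$ be their error on the latents. By (2), their error on the conditioned process is at most $(\varepsilon'+h_2(p))/(1-p)$, and $h_2(p)=O(T^{-2})$.

*The middle steps.* Apply Lemma D.1 with $R=1$, conditionally on the group. By (1) and (23), $S=O(\Lambda)$. The total error is therefore $O(\Lambda/T)$. With learned covariances and $T\ge C\Lambda$, it is $O(\Lambda^2/T^2)$.

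In the asymptotic regime, $S=(2+o(1))\Lambda$. The shifted grid then gives total error

$$(1+o(1))\frac S{4(T-2)}=(1+o(1))\frac\Lambda{2T}.$$

*The case $T\le2$.* Split each interval for $x_T$ into $k$ pieces of equal Gaussian measure, and encode $\hat\jmath$ completely in $x_T$. If $T=2$, let $x_1$ be independent standard noise. The error is at most $\ln k+1/r+C/K=O(\Lambda)$. ∎

**Proof of Corollary 3.2.** A greedy packing and Hoeffding's inequality give at least $e^{D/8}$ points of $\{\pm1\}^D$ at pairwise Hamming distance at least $D/4$. Keep $K=\lfloor e^{D/25}\rfloor$ of them. Their Euclidean distances are at least $\sqrt D\ge5\sqrt{\ln K}$. For small $c$, condition (1) holds and $\Lambda=\Theta(D)$. Theorem 3.1 and Remark 3.1 give the lower bounds.

For the upper bounds, take $X\sim\nu$ and $s_t=1-t/T$. Put $x_t=Y_{s_t}/\sqrt{s_t}$ for $t<T$, and let $x_T$ be independent standard noise. This is the standard forward chain with $\beta_t=1/(T-t+1)$. Apply Lemma D.1 with $R^2=D$, $S=1$ and $h=1/T$. The optimal kernels are Markov because $Y$ is. ∎

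## Appendix E: Proof of Theorem 3.2

**Upper bound.** Use the groups and the first coordinate of $x_T$ from Section 4, with $r=\lceil1/\varepsilon\rceil$. By (23), $k\le m^T$. Write the position within the group as $T$ digits in base $m$.

Encode each of the first $T-1$ digits as $\lambda$ times the digit, plus standard normal noise conditioned to lie in $(-\lambda/2,\lambda/2)$. An $m$-component kernel fits each of these steps with error tending to zero as $\lambda\to\infty$, uniformly in the weights. At most $m$ candidate centres remain for the last step. By convexity of KL and (24), its error is at most $C/K$.

**Lower bound.** We may assume that the positive part in the theorem is nonzero. Then (1) holds and $m\le K$. Use Appendix A with $\eta=1$, and let $R$ be a large fixed power of $\rho$.

*The sets on which a kernel is large.* Fix $t$ and $y_{<t}$. Write a mixture density as $g=\sum_{i\le m}\tilde g_i$, where each $\tilde g_i$ is a positive multiple of a Gaussian density. On $\{p_t>0\}$, define

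$$\mathcal S_g=\Big\{y:\ \sum_i\Big\lfloor\min\Big\{m,\frac{2m\,\tilde g_i(y)}{R\,p_t(y)}\Big\}\Big\rfloor\ge m\Big\}.$$

Then $\{g\ge Rp_t\}\subseteq\mathcal S_g\subseteq\{g\ge Rp_t/2\}$, so $P_t(\mathcal S_g)\le2/R$.

The functions $\ln\tilde g_i$ lie in a linear space of dimension at most $3n^2$. On $s$ points, each summand is determined by $sm$ threshold comparisons. By Sauer's lemma, the sets $\mathcal S_g$ realize at most $(sm+1)^{3mn^2}$ patterns. Their VC dimension is therefore at most $\mathsf v_t=Cmn^2\ln(2mn)$. For $t=1$ we take $m=1$ in this formula.

Put $\tau_t=\ln(\mathsf v_tR^2)$ and

$$u_j=b_jw_{t-1}(j)\,\mathbf 1\{b_jw_{t-1}(j)\le e^{-\tau_t}\}.$$

For a class of VC dimension at most $\mathsf v$, fixed points $\xi_j$ and independent signs $\epsilon_j$, Dudley's entropy bound gives

$$\mathbb E_\epsilon\sup_{\mathcal S}\Big|\sum_j\epsilon_ju_j\mathbf 1_{\mathcal S}(\xi_j)\Big|\le C\Big(\mathsf v\sum_ju_j^2\Big)^{1/2}$$

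(van der Vaart & Wellner, 1996, Sections 2.2 and 2.6). Draw $\xi_j\sim P_{t,j}$ independently. We have $\mathbb Eu_j\le w_{t-1}(j)$ and $\mathbb E\sum_ju_j^2\le e^{-\tau_t}$. Jensen's inequality and symmetrization give

$$\mathbb E_b\sup_g\sum_ju_jP_{t,j}(g\ge Rp_t)\le\frac2R+C\sqrt{\mathsf v_te^{-\tau_t}}\le\frac CR.\tag{25}$$

*Telescoping.* Define $u$ by

$$Nu=H-1-\sum_t(\tau_t+1+2\ln R).$$

Then $Nu\ge\Lambda-T\ln m-CT\ln(n\rho)>0$. Let $I_t=[\tilde Z_{t-1}-\tau_t-u,\ \tilde Z_{t-1}-\tau_t]$.

Apply (13) to $b^*$ and any kernels $g_t$, which may depend on $b^*$. Keep only the event on which $\ln b_J\in I_t$ and

$$b_J=b_J^*,\qquad L_{t-1}(b^*)\le R,\qquad g_t(y_t)\le Rp_t(y_t).$$

On this event, $\ell_t\le1+2\ln R$.

Weighted by $b_J\mathbf 1\{\ln b_J\in I_t\}$, the three displayed conditions fail with mass at most $\delta$, $2/\sqrt R$ and $C/R$ respectively. The first bound is Lemma A.1. The second follows from Markov's inequality, Cauchy–Schwarz and $\mathbb E(\sum_ju_j)^2\le2$. The third is (25).

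Since $NH\le\rho$, removing these conditions costs at most $1$ in total, for large $R$ and $C_1$. By (14) and (4),

$$\mathbb EF(b^*)\ge\frac uH\Big(H-1-\sum_t(\tau_t+1+2\ln R)-\frac{Nu}2\Big)-1=\frac{(Nu)^2}{2NH}-1.$$

The theorem follows from (6), $N\le2T$ and $H\le\Lambda$. ∎
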